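# Post-stratified importance sampling in growing dimension: a sharp condition for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-stratified importance sampling (PIS) regresses the integrand on the importance ratio and integrates against a fitted law of that ratio. Yao and Tikhonov (2026) proved consistency for a fixed problem, under assumptions on noise, smoothness and tails, with a truncation point that is only shown to exist. We construct a data-driven PIS estimator that remains consistent when the ratio contains an arbitrary independent factor changing with the sample size $S$, as happens when the dimension $d$ grows. Apart from integrability, the only condition is the divergence of a logarithmic integral of the characteristic function of the log weight. The condition is automatic for a fixed problem, and the integral can be estimated from the draws. For product models with finite-variance log ratios it reads $\log S/d^{1/3}\to\infty$, whereas weighted averages need $\log S$ of order $d$. Below this threshold, no estimator based on the weights and integrand values is universally consistent. We also determine the minimax error up to constants in the exponent.

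**Keywords:** curse of dimensionality, importance sampling, logarithmic integral, minimax rate, poststratification

## 1. Introduction

*The task of post-stratified importance sampling.* Let the target $p$ and the proposal $q$ be mutually absolutely continuous, with ratio $W=dp/dq$. We want $\mu=\mathbb E_p[h(\theta)]$ from independent draws $\theta_1,\dots,\theta_S\sim q$. We observe $h_s=h(\theta_s)$ and weights $w_s$ equal to $W(\theta_s)$ up to an unknown constant.

Write $m(w)$ for the conditional mean of $h$ given the weight, and $q_w$ for the marginal law of the weight under $q$. Yao and Tikhonov (2026) introduced the PIS family, whose self-normalized form is
$$
\hat\mu_{\rm PIS}=\frac{\int_0^\infty \hat m(w)\,w\,\hat q_w(w)\,dw}{\int_0^\infty w\,\hat q_w(w)\,dw}.\tag{1}
$$
Each pair of fits $(\hat m,\hat q_w)$ gives one member of the family.

*What is known about consistency.* Their Theorems 3 and 4 show that locally $L_1$-consistent fits give a consistent estimate once the integrals are cut at a suitable $T_S\to\infty$. Their Theorem 5 treats a Gaussian process regression and a Pareto-tailed Dirichlet process mixture. It assumes normal residuals of known constant variance, a reproducing kernel Hilbert space condition on $m$, and a positive continuous $q_w$ with an asymptotically Pareto tail. The cutoff comes from a diagonal argument, although their Lemma 3 allows $T_S=\max_s w_s$ under further assumptions on the fits. These results give no rate and keep $p$ and $q$ fixed.

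*Why dimension is the obstacle.* Their experiments report the largest gains in high dimension. There, ordinary importance sampling needs about $\exp\{\mathrm{KL}(p\|q)\}$ draws (Chatterjee and Diaconis, 2018; see also Bengtsson et al., 2008), and truncated PIS meets the same barrier.

For example, take $q=\mathrm{MVN}(0,I_d)$, $p=\mathrm{MVN}(\mathbf 1,I_d)$, and let $h$ be the first coordinate, so that $\mu=1$. The weight is an increasing function of the coordinate average $\bar\theta$, and $m=\bar\theta$. With probability tending to one, $\max_s\bar\theta_s\le\sqrt{2\log S/d}$. Even with the true $m$ and $q_w$, formula (1) cut at $\max_s w_s$ cannot exceed this maximum.

The residuals $h_s-\bar\theta_s$ are symmetric and independent of the weights. So any convex combination of the $h_s$ with coefficients determined by the weights also stays below the maximum with probability at least $1/2$. This covers the self-normalized versions of ordinary, truncated (Ionides, 2008) and Pareto smoothed (Vehtari et al., 2024) importance sampling. All of these estimates are inconsistent when $\log S\le(1/2-\varepsilon)d$.

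*Outline of the results.* Define
$$
\varphi(y)=\mathbb E_q[W^{iy}],\qquad \omega(dy)=\frac{\pi\,dy}{2(1+\cosh\pi y)},\qquad I(S)=\int_{\mathbb R}\log\bigl(1+S|\varphi(y)|^2\bigr)\,\omega(dy).\tag{2}
$$
Here $\omega$ is the logistic distribution with mean zero and variance $1/3$. We construct a member of the family (1) whose accuracy is governed by $I(S)$.

1. **Consistency.** The estimator is consistent whenever $I(S)\to\infty$, however large an independent nuisance factor the weight contains (Theorem 2). For a fixed problem, only $\mathbb E_p|h|<\infty$ is required.
2. **Rate.** For bounded integrands and under one moment bound, the mean absolute error is at most $Ce^{-cI(S)}$, with explicit constants that do not involve the nuisance factor (Theorem 3).
3. **Necessity.** In product models, $I(S)\to\infty$ is also necessary for universal consistency, and the rate is optimal up to the constant in the exponent (Theorem 4).

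In the example above, $\log S/d^{1/3}\to\infty$ is enough.

### 1.1. Factorizations and cores

We say that a problem *factorizes* if, under $q$,
$$
(W,h)\overset{d}{=}(VU,H),\qquad U\text{ independent of }(V,H),\qquad U,V>0,\quad \mathbb EU=\mathbb EV=1.\tag{3}
$$
This holds if, in some parameterization, $\theta$ splits into two blocks that are independent under both $p$ and $q$, and $h$ depends on the first. The parameterization need not be known, and the second block may have any internal dependence. Every problem factorizes with $U=1$.

For bounded $h$ a weaker structure suffices. Put $\chi(y)=\mathbb E_q[hW^{iy}]$. A pair $(V,H)$ with $V>0$, $\mathbb EV=1$ and $H$ bounded is a *core* of the problem if
$$
\chi(y)\,\mathbb E[V^{iy}]=\varphi(y)\,\mathbb E[HV^{iy}]\qquad\text{for all }y\in\mathbb R.\tag{4}
$$
A factorization with bounded $H$ gives a core. Section 4 exhibits cores that do not come from an independent block.

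The two sides of (4) are Fourier transforms of convolutions on the log scale, so these convolutions are equal. Integrating $e^x$ against them gives $\mu=\mathbb E[HV]$.

Throughout, $\|\cdot\|$ is the norm of $L_2(\omega)$, and $\zeta[f]=\int f\,d\zeta$.

## 2. Proposed method

Identity (4) is linear in the law of the core, and $\varphi$ and $\chi$ are means of bounded variables. We can therefore fit a core by least squares, without estimating the nuisance factor.

### 2.1. Conditional mean and marginal law via a pair of kernels

Fix $B>0$, $K\ge1$ and $0<t\le1\le\beta$ with $t<\beta$. Let $\psi(v)=\min(v,v^t)$. A nonnegative measure $\zeta$ and a signed measure $\alpha$ on $(0,\infty)$ form an *admissible pair* if
$$
\zeta[1]\le1,\qquad \zeta[v^\beta]\le K,\qquad \zeta[\psi]\ge\tfrac12,\qquad |\alpha|\le B\zeta.\tag{5}
$$
Let $\zeta'$ and $\alpha'$ be these measures multiplied by $\psi(v)/v$. This soft cutoff takes the place of $T_S$.

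For a centered normal density $\phi$ of any bandwidth, set
$$
\hat q_w(w)\propto\frac1w\sum_{s}\int\phi\Bigl(\log\frac{w}{w_sv}\Bigr)\zeta'(dv),\qquad
\hat m(w)=\frac{\sum_s\int\phi\bigl(\log\frac{w}{w_sv}\bigr)\alpha'(dv)}{\sum_s\int\phi\bigl(\log\frac{w}{w_sv}\bigr)\zeta'(dv)}.\tag{6}
$$
Thus $\hat q_w$ is a positive kernel density estimate and $|\hat m|\le B$. The kernel need not shrink with $S$. Smoothing multiplies the weight by an independent positive variable, which leaves a self-normalized expectation unchanged.

### 2.2. Least-squares fit

Clip the $h_s$ to $[-B,B]$. Put $\hat\varphi(y)=S^{-1}\sum_sw_s^{iy}$ and $\hat\chi(y)=S^{-1}\sum_sh_sw_s^{iy}$, and define the residual
$$
\hat{\mathcal R}(\zeta,\alpha)=\bigl\|\hat\chi(y)\,\zeta[v^{iy}]-\hat\varphi(y)\,\alpha[v^{iy}]\bigr\|.\tag{7}
$$
Before the cutoff and the normal smoothing, (7) is the Fourier distance between the numerator of $\hat m$ and the numerator of the Nadaraya–Watson regression with kernel $\zeta$. It does not change when the weights are rescaled, so normalizing constants are not needed.

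We take any admissible pair $(\hat\zeta,\hat\alpha)$, chosen measurably, whose residual is within $B/\sqrt S$ of the infimum. Such a choice exists because $L_2(\omega)$ is separable, so the search can be restricted to a countable set.

### 2.3. Integration

Substituting (6) in (1), the bandwidth factor and $\sum_sw_s$ cancel. No quadrature is needed:
$$
\hat\mu_{\rm PIS}=\hat\alpha[\psi]\big/\hat\zeta[\psi].\tag{8}
$$

> **Algorithm 1: Data-driven PIS**
>
> **Input:** the pairs $(w_s,h_s)$, $s=1,\dots,S$.
>
> 1. Compute $\hat I=\int\log(1+S|\hat\varphi|^2)\,d\omega$ and $n=\lceil(2+\hat I)^{1/3}\rceil$.
> 2. Set $B=n$, $t=1-n^{-2}$ and $\beta=K=1$.
> 3. Fit $(\hat\zeta,\hat\alpha)$ as in Section 2.2.
>
> **Output:** the estimate (8).

### 2.4. Computational complexity

Since $\int e^{ixy}\omega(dy)=x/\sinh x$, the squared residual is an explicit quadratic form, and the constraints (5) are linear. On a finite grid the fit is a convex quadratic program. The following grid suffices.

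**Lemma 1 (finite grid).** *Theorem 2 below remains valid if the fit is restricted to measures for which $\log v$ is a multiple of $1/S$ and $|\log v|\le\log(\max_sw_s/\min_sw_s)+\log S+1$.*

## 3. Theoretical analysis

### 3.1. Consistency

*General conditions.* We first bound the error of an arbitrary admissible pair. Let $\mathcal R$ be the residual (7) with $\chi,\varphi$ in place of $\hat\chi,\hat\varphi$. Let $I(\Lambda)$ be defined by (2) for real $\Lambda>0$.

**Theorem 1 (error of a general fit).** *Suppose that $|h|\le B$ and that the problem has a core with $|H|\le B$ and $\mathbb EV^\beta\le K$. Every admissible pair with $\mathcal R(\zeta,\alpha)\le2B/\sqrt\Lambda$ satisfies*
$$
\left|\frac{\alpha[\psi]}{\zeta[\psi]}-\frac{\mathbb E[H\psi(V)]}{\mathbb E\psi(V)}\right|\le\frac{8BK^2}{\mathbb E\psi(V)}\Bigl(e^{-\kappa I(\Lambda)}+1-t\Bigr),\qquad \kappa=\frac{\sin(\pi t/\beta)}{2\pi\beta}.
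$$

The theorem also applies to other PIS fits, by taking $\zeta=\hat q_w$ and $\alpha=\hat m\hat q_w$ on the normalized scale whenever this pair is admissible. In that case
$$
\mathcal R\le\int|\hat m-m|\,q_w+2B\int|\hat q_w-q_w|.
$$
So the two $L_1$ errors used by Yao and Tikhonov, taken over the whole half-line, yield an explicit error bound.

*Consistency of the proposed estimator.* We now let the problem change with $S$. In $I(S)$, the function $\varphi$ is that of the $S$th problem.

**Theorem 2 (consistency).** *Suppose that the $S$th problem factorizes as $(VU_S,H)$, where the law of $(V,H)$ is fixed, $\mathbb E[V|H|]<\infty$, and the law of $U_S$ is arbitrary. If $I(S)\to\infty$, then the output of Algorithm 1 satisfies $\hat\mu_{\rm PIS}\xrightarrow{p}\mu$. Moreover, $\mathbb E|\hat I-I(S)|\le1$ for every problem and every $S$.*

For a fixed problem, take $U_S=1$. Since $\varphi$ is nonzero near the origin, $I(S)\to\infty$. Hence **Algorithm 1 is consistent for every fixed problem with $\mathbb E_p|h|<\infty$**, normalized or not. It needs none of the noise, smoothness or tail assumptions listed in the introduction. Ordinary importance sampling shares this fixed-problem property, but the example in the introduction shows that it fails Theorem 2.

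For an arbitrary $U_S$, let $\sigma_S^2=\mathrm{Var}_q(\log W)$. Then $|\varphi(y)|^2\ge1-\sigma_S^2y^2$, so $\log S/(1+\sigma_S)\to\infty$ is sufficient. Only the spread of the log weights enters this condition, and the Kullback–Leibler divergence does not.

**Theorem 3 (finite-sample rate).** *Suppose that $|h|\le B$ and that the problem has a core with $|H|\le B$ and $\mathbb EV^\beta\le K$, where $\beta>1$. Fit (8) with these $B,K,\beta$ and with $t=1$. Then, for every $S$,*
$$
\mathbb E|\hat\mu_{\rm PIS}-\mu|\le14BK^2\exp\Bigl\{-\frac{\sin(\pi/\beta)}{2\pi\beta}\,I(S)\Bigr\}.
$$

### 3.2. The sample size required in product models

Let
$$
p=p_0\otimes p_1^{\otimes d},\qquad q=q_0\otimes q_1^{\otimes d},\qquad d=d_S\ge1,
$$
with the four factors fixed and $h$ a function of the first block. Write $V=dp_0/dq_0$ and $\varphi_1(y)=\mathbb E_{q_1}[(dp_1/dq_1)^{iy}]$. Assume that, for some $\gamma\in(0,2]$ and $c_1,c_2>0$,
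$$
c_1\min(|y|^\gamma,1)\le1-|\varphi_1(y)|\le c_2|y|^\gamma\qquad\text{for all }y.\tag{9}
$$
If $\log(dp_1/dq_1)$ has a density and finite variance, then (9) holds with $\gamma=2$, by Taylor expansion and the Riemann–Lebesgue lemma.

**Lemma 2 (size of the integral).** *Put $J_S=(\log S)\min(1,\log S/d)^{1/\gamma}$. For $S\ge2$,*
$$
cJ_S\le I(S)\le CJ_S+1/S,
$$
*with $c,C>0$ independent of $S$ and $d$. The left inequality uses only the right half of (9).*

For the converse we use a first block with two properties:

- **(A)** $X_0=\log V$ has a density $g_0$ under $q_0$ with $g_0(x_0-x)\ge c_3(1+x)^{1-r}$ for all $x\ge0$, for some $x_0\in\mathbb R$, $c_3>0$ and integer $r\ge2$.
- **(B)** The block contains a variable $\xi$ that is independent of $V$ and uniform on $(-1,1)$ under $q_0$.

A normal target with a Student-$t$ proposal satisfies (A). One additional independent normal coordinate, with the same law under $p_0$ and $q_0$, supplies (B).

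Below, an *estimator* is any possibly randomized function of the pairs $(w_s,h_s)$. It may depend on $p$ and $q$, so it may know $q_w$ exactly, but it learns about $h$ only through the data.

**Theorem 4 (sharp threshold).** *Assume (9), (A) and (B). As $S\to\infty$, the following are equivalent:*

1. *$I(S)\to\infty$.*
2. *$\log S/d^{1/(1+\gamma)}\to\infty$.*
3. *Algorithm 1 is consistent for every fixed $h$ on the first block with $\mathbb E_p|h|<\infty$.*
4. *Some estimator is consistent for every fixed $\{-1,1\}$-valued $h$ on the first block.*

*Suppose also that $\mathbb EV^\beta<\infty$ for some $\beta>1$, and that $d^{1/(1+\gamma)}\ll\log S\ll d$. Then the minimax error $\mathcal E_S=\inf_{\hat\mu}\sup_{|h|\le1}\mathbb E|\hat\mu-\mu|$, over $h$ on the first block, satisfies*
$$
\log(1/\mathcal E_S)\asymp I(S)\asymp(\log S)^{1+1/\gamma}\,d^{-1/\gamma}.
$$

The impossibility statement is pointwise. Below the threshold, every estimator fails on a single integrand that does not change with $S$.

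## 4. Benchmark tasks

*Gaussian mean shift and scale mismatch.* Yao and Tikhonov use product Gaussian pairs, with $h$ the first coordinate, its square, or a tail indicator. Theorem 2 and Lemma 2 give consistency in all these tasks when $\log S/d^{1/3}\to\infty$. This holds for every Pareto tail index $k_0<1$, including the infinite-variance range.

*Normal target with a Student-$t$ proposal.* Let each coordinate be standard normal under $p$ and $t_\nu$ under $q$, and add one coordinate for (B). The one-dimensional log ratio is bounded above, and its density is asymptotic to a multiple of $|x|^{-1-\nu/2}$ as $x\to-\infty$. So (A) holds, and for $\nu\ne4$ condition (9) holds with $\gamma=\min(2,\nu/2)$. By Theorem 4, universal consistency is possible exactly when
$$
\log S\gg d^{1/3}\quad(\nu>4),\qquad\qquad \log S\gg d^{2/(2+\nu)}\quad(\nu<4).
$$

*Integrands of many coordinates.* Let the first block consist of $d_0\le d$ further copies of $(p_1,q_1)$, and let $|h|\le1$. Suppose that the one-coordinate ratio has a finite moment of order $\beta>1$ and that its logarithm has finite variance. Then $K=e^{O(d_0)}$. Theorem 3 and Lemma 2, the latter applied to all $d+d_0$ coordinates, give error at most $\varepsilon\in[e^{-d},1/2]$ once
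$$
\log S\ge C\,d^{1/3}\{d_0+\log(1/\varepsilon)\}^{2/3}.
$$
In particular, $e^{o(d)}$ draws suffice for any bounded function of $o(d)$ coordinates.

*Correlated Gaussians.* A core can exist without an independent block.

**Lemma 3.** *Let $p$ and $q$ be centered Gaussians on $\mathbb R^d$ with $b^{-1}\Sigma_q\preceq\Sigma_p\preceq b\Sigma_q$. Let $h(\theta)=\int e^{i\eta^\top\theta}\rho(d\eta)$ be real, where $\rho$ has total variation at most one. Then the assumptions of Theorem 3 hold with $B,K,\beta$ depending only on $b$, and $I(S)\ge c_b(\log S)\min(1,\log S/d)^{1/2}$.*

## 5. Discussion

### 5.1. Ideas borrowed from other fields

Eliminating an unknown common factor by cross-convolution, as in (4) and (7), is the cross-relation method of blind channel identification (Xu et al., 1995). Bounding an analytic function by the logarithmic integral of its boundary values is classical, and we use Hirschman's version for a strip.

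The form $d^{1/3}\log^{2/3}(1/\varepsilon)$ also arises in noisy population recovery (Polyanskiy et al., 2017; De et al., 2020), for the same reason: an analytic function is observed on a short boundary arc. Our treatment of the threshold is indebted to that work. There the noise channel is known. Here the nuisance law, the core and the normalizing constants are all unknown.

### 5.2. Relation to other importance sampling methods

Chatterjee and Diaconis (2018), and Beh et al. (2026) for rare events, study when the weighted average itself is accurate. Theorem 4 asks the same question of all estimators that use the same data.

Xi et al. (2025) prove, for a fixed problem, that tempered expectations are analytic under moment conditions, and use this to extrapolate sequential Monte Carlo output. Their approach is the closest to ours in spirit. Barvinok's (2016) interpolation method extrapolates a Taylor series through a region where the partition function has no zeros.

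Our argument needs neither a Taylor series at the proposal nor a zero-free region, because the transforms are cross-multiplied and never divided. In the normal–Student task, $\mathbb E_q[W^z]$ is infinite for every $z<0$, and the log weight has only finitely many moments.

### 5.3. Limitations and future work

First, Theorems 2 and 3 concern the fit of Section 2. We do not claim them for the Gaussian process and Dirichlet process implementation.

Second, some structure such as a core is unavoidable in growing dimension. In the example of the introduction, $h=\mathbf 1\{W>1\}$ and $h=0$ give identical data with probability at least $1-Se^{-d/8}$, while their target means differ by nearly one.

Third, necessity is proved for product models under (A) and (B). Narrower classes of cores may need fewer draws. Methods that use the coordinates of $\theta_s$ or gradients lie outside the lower bound.

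Finally, the constant $\kappa$ is small, and we report no simulations. Practical performance at moderate $S$ remains to be studied.

## Appendix

## A. Proofs

*Overview of the proofs.* Theorem 1 compares a fitted pair with the core through one bounded analytic function, which a small residual forces to be small on part of the imaginary axis. Theorems 2 and 3 follow because the least-squares residual has order $S^{-1/2}$. For Theorem 4, we construct integrands that are nearly invisible in the data, and then combine a sequence of them into one fixed integrand.

Given a core, let $\zeta_0$ be the law of $V$ and $\alpha_0(dv)=\mathbb E[H;V\in dv]$. By (4), $\mathcal R(\zeta_0,\alpha_0)=0$.

### A.1. Theorem 1

We use Hirschman's lemma (Stein and Weiss, 1971, Chapter V, Lemma 4.2), rescaled and with the nonpositive contribution of the right edge dropped.

**Fact 1.** *If $F$ is continuous on $0\le\Re z\le\beta$, analytic inside, and $|F|\le1$, then for $0<t<\beta$,*
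$$
\log|F(t)|\le\int_{\mathbb R}\frac{\sin(\pi t/\beta)\,\log|F(iy)|}{2\beta\{\cosh(\pi y/\beta)-\cos(\pi t/\beta)\}}\,dy.
$$

Since $\beta\ge1$, the expression in braces is at most $1+\cosh\pi y$. As $\log|F|\le0$, it follows that
$$
\log|F(t)|\le\kappa\int\log|F(iy)|^2\,\omega(dy).\tag{10}
$$

**Step 1: the cross difference.** Define
$$
D(z)=\alpha[v^z]\,\zeta_0[v^z]-\alpha_0[v^z]\,\zeta[v^z].
$$
It is continuous on $0\le\Re z\le\beta$ and analytic inside. Hölder's inequality gives $\zeta[v^x],\zeta_0[v^x]\le K$ for $0\le x\le\beta$, so $|D|\le2BK^2$ on the strip.

On the imaginary axis, $f(y)=|D(iy)|/(2B)$ is at most one. By (4),
$$
\varphi(y)D(iy)=\zeta_0[v^{iy}]\,\bigl\{\varphi(y)\alpha[v^{iy}]-\chi(y)\zeta[v^{iy}]\bigr\}.
$$
Therefore $\Lambda\|\varphi f\|^2\le1$.

**Step 2: continuation.** By Jensen's inequality,
$$
\int\log f^2\,d\omega+I(\Lambda)=\int\log\bigl(f^2+\Lambda|\varphi|^2f^2\bigr)\,d\omega\le\log2.
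$$
Apply (10) to $F=D/(2BK^2)$, for which $|F(iy)|\le f(y)$. Since $\kappa\le1$,
$$
|D(t)|\le2BK^2\bigl(2e^{-I(\Lambda)}\bigr)^\kappa\le4BK^2e^{-\kappa I(\Lambda)}.
$$

**Step 3: the soft cutoff.** Concavity gives $v^t\le tv+1-t$, so $0\le v^t-\psi(v)\le1-t$. Hence
$$
0\le(vv')^t-\psi(v)\psi(v')\le(1-t)(v^t+v'^{\,t}).
$$
Integrate this difference against $\alpha\otimes\zeta_0-\zeta\otimes\alpha_0$, whose variation is at most $2B\,\zeta\otimes\zeta_0$. We obtain
$$
\bigl|\alpha[\psi]\zeta_0[\psi]-\alpha_0[\psi]\zeta[\psi]\bigr|\le|D(t)|+4BK(1-t).
$$
Dividing by $\zeta[\psi]\zeta_0[\psi]\ge\mathbb E\psi(V)/2$ proves the theorem. ∎

### A.2. Theorems 2 and 3

**Step 1: the fitted residual.** Fix $B$ and replace $h$ by its clipped version. Set
$$
\Delta_B=\sqrt S\,\bigl(\|\hat\chi-\chi\|/B+\|\hat\varphi-\varphi\|\bigr),
$$
computed with normalized weights. Both terms are errors of averages of variables of modulus at most one, so $\mathbb E\Delta_B\le2$. For every admissible pair, $|\hat{\mathcal R}-\mathcal R|\le B\Delta_B/\sqrt S$.

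If $(\zeta_0,\alpha_0)$ is admissible, the fit satisfies
$$
\hat{\mathcal R}(\hat\zeta,\hat\alpha)\le\hat{\mathcal R}(\zeta_0,\alpha_0)+7B/\sqrt S.\tag{11}
$$
The constant 7 leaves room for Lemma 1. It follows that $\mathcal R(\hat\zeta,\hat\alpha)\le2B(\Delta_B+3.5)/\sqrt S$.

For $c\ge1$ we have $I(S/c)\ge I(S)-\log c$, and $2\kappa\le1/\pi$. Theorem 1 with $\Lambda=S/(\Delta_B+3.5)^2$ therefore gives
$$
\left|\hat\mu_{\rm PIS}-\frac{\mathbb E[H\psi(V)]}{\mathbb E\psi(V)}\right|\le\frac{8BK^2}{\mathbb E\psi(V)}\Bigl\{(\Delta_B+3.5)^{1/\pi}e^{-\kappa I(S)}+1-t\Bigr\}.\tag{12}
$$

**Step 2: Theorem 3.** Here $\psi(v)=v$, the core is admissible, and the ratio on the left of (12) is $\mu$. Take expectations and use Jensen's inequality. The claim follows from $8\cdot5.5^{1/\pi}<14$.

**Step 3: the tuning parameter.** The map $a\mapsto\log(1+a^2)$ is 1-Lipschitz. Thus
$$
\mathbb E|\hat I-I(S)|\le\sqrt S\int\mathbb E|\hat\varphi-\varphi|\,d\omega\le1.
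$$
Let $n_0=\lceil(2+I(S))^{1/3}\rceil$. If $I(S)\to\infty$, then $|n-n_0|\le1$ with probability tending to one. On this event,
$$
\Delta_n\le\Delta_{n_0-1}+\Delta_{n_0}+\Delta_{n_0+1}=O_p(1).
$$
Also $I(S)/n^3\to1$ in probability.

**Step 4: Theorem 2.** For an integer $j\ge2$, let $H_j$ be $H$ clipped to $[-j,j]$, and let $\psi_j$ be $\psi$ with $t=1-j^{-2}$. By (3), $(V,H_j)$ is a core of the problem clipped at $j$. Since $\psi_j(V)\le V$, dominated convergence gives
$$
\mathbb E\psi_j(V)\to1,\qquad \mathbb E[H_j\psi_j(V)]\to\mathbb E[HV]=\mu\qquad(j\to\infty).
$$
In particular, the core is admissible for all large $j$.

With the parameters of Algorithm 1, $\kappa=\sin(\pi/n^2)/(2\pi)\ge1/(\pi n^2)$. So the right side of (12) is
$$
O_p\bigl(n\,e^{-I(S)/(\pi n^2)}+1/n\bigr)=o_p(1),
$$
while the ratio on its left tends to $\mu$. ∎

### A.3. Lemma 1

It suffices to show that (11) holds with probability tending to one. Put $X_0=\log V$ and choose $r_S$ with
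$$
\Pr(X_0<-r_S)\le S^{-1/2}\le\Pr(X_0\le-r_S).
$$
Let $b_S$ be a median of $\log U_S$, and note that $\Pr(X_0\ge0)>0$. With probability tending to one, some draw has $X_0\le-r_S$ and $\log U_S\le b_S$, and some draw has $X_0\ge0$ and $\log U_S\ge b_S$. The range of the log weights is then at least $r_S$.

Restrict the core to $-\max(r_S,\log S)\le X_0\le\log S$, and round $X_0$ down to a multiple of $1/S$. The resulting pair lies on the grid. It is admissible for large $S$ and $n$, because its $\psi$-integral is at least $e^{-1/S}\mathbb E[\psi(V);1/S\le V\le S]$, which tends to one.

The discarded probability is at most $2S^{-1/2}$. So $\zeta_0[v^{iy}]$ changes by at most $|y|/S+2S^{-1/2}$, and $\alpha_0[v^{iy}]$ by at most $B$ times this amount. Since $\|y\|\le1$, the empirical residual changes by at most $6B/\sqrt S$. Adding the optimization tolerance gives (11). ∎

### A.4. Lemma 2

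Write $\ell=\log S$ and $\varphi=\varphi_0\varphi_1^d$. Choose $a\le1$ such that $|\varphi_0|\ge1/2$ on $[-a,a]$ and $c_2a^\gamma\le1/8$. For $|y|\le a\min(1,\ell/d)^{1/\gamma}$,
$$
|\varphi_1(y)|^{2d}\ge e^{-4c_2d|y|^\gamma}\ge S^{-1/2}.
$$
There the integrand in (2) is at least $\log(1+\sqrt S/4)\ge\ell/8$. The density of $\omega$ is bounded below on $[-1,1]$, which gives the lower bound.

If $\ell\le c_1d$, then $S|\varphi(y)|^2\le1/S$ for $|y|\ge\{\ell/(c_1d)\}^{1/\gamma}$. The remaining interval contributes at most $CJ_S$. If $\ell>c_1d$, use $I(S)\le\log(1+S)\le CJ_S$. ∎

### A.5. Lemma 3

After a linear change of variables, $q=\mathrm{MVN}(0,I_d)$ and $p$ has diagonal precision with entries $\lambda_j\in[1/b,b]$. The assumption on $h$ is preserved. Gaussian integration gives $\chi(y)=\varphi(y)F(iy)$, where
$$
F(z)=\int\exp\Bigl\{-\frac12\sum_j\frac{\eta_j^2}{1+z(\lambda_j-1)}\Bigr\}\rho(d\eta).
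$$
Put $\delta=1/(4b^2)$. On a neighborhood of the strip $-2\delta\le\Re z\le1+2\delta$, all denominators have positive real part. Hence $F$ is analytic there, with $|F|\le1$.

Let $\log V$ have density $g(x)\propto\min(e^{\delta x},e^{-(1+\delta)x})$. Then
$$
Z(z):=\mathbb EV^z=\frac{\delta(1+\delta)}{(z+\delta)(1+\delta-z)}.
$$
So $\mathbb EV=1$, and we may take $\beta=1+\delta/2$ and $K=Z(\beta)$.

Define the real function $a(x)=(2\pi)^{-1}\int F(iy)Z(iy)e^{-iyx}\,dy$. Shift the contour to $\Re z=1+2\delta$ if $x\ge0$, and to $\Re z=-2\delta$ if $x<0$. Each shift crosses one simple pole and gives $|a(x)|\le C_bg(x)$. By Fourier inversion, $H=(a/g)(\log V)$ satisfies (4).

Finally,
$$
|\varphi(y)|=\prod_j\{1+y^2(\lambda_j-1)^2\}^{-1/4}\ge e^{-db^2y^2/4}.
$$
The bound on $I(S)$ follows as in A.4. ∎

### A.6. Theorem 4

Constants below depend only on the fixed factors of the model. Put $k=2+4/\gamma$.

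**Lemma 4 (nearly invisible integrands).** *Assume (9) and (A). For $\max(1,\log d)\le\ell\le c_1d/k$, there is a function $u=u_{d,\ell}:\mathbb R\to[-1,1]$ such that*
$$
\mathbb E[Vu(X_0)]\ge c\exp\{-C\ell(\ell/d)^{1/\gamma}\},\qquad 
\mathbb E\bigl|\mathbb E[u(X_0)\mid W]\bigr|\le Ce^{-2\ell}.
$$
*The family of these functions is relatively compact in the supremum norm.*

*Proof.* **Step 1: construction.** Set
$$
M=\lceil2k\ell\rceil,\qquad \tau=\{k\ell/(c_1d)\}^{1/\gamma}\le1,\qquad Q=2M\tau\le C\ell(\ell/d)^{1/\gamma},
$$
and
$$
G(z)=\Bigl(\frac{z}{z+2\tau}\Bigr)^{M}\frac{z^{2r}}{(1+z)^{2r+3}}.
$$
This rational function has its poles in the open left half-plane and is $O(|z|^{-3})$ at infinity. So $G(z)=\int_0^\infty e^{-zx}f(x)\,dx$ for $\Re z\ge0$, where $f(x)=(2\pi)^{-1}\int G(iy)e^{iyx}\,dy$ is real. Also $G(1)\ge2^{-2r-3}e^{-Q}$.

**Step 2: decay of $f$.** Fix $y\ne0$ and put $\bar y=\min(|y|,1)$. Consider the disc $|z-iy|\le\bar y^2/\{4(1+Q)\}$. On it, $|z|\ge3|y|/4$ and $|\Re(1/z)|\le1/\{2(1+Q)\}$. Hence
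$$
|1+2\tau/z|\ge1-\frac{\tau}{1+Q}\ge1-\frac1{2M},
$$
and the first factor of $G$ has modulus at most 2. The second factor has modulus at most $C\bar y^{2r}(1+|y|)^{-3}$. Cauchy's estimate gives
$$
|G^{(j)}(iy)|\le C(1+Q)^j(1+|y|)^{-3},\qquad 0\le j\le r.
$$
Integrating by parts $r$ times in the inversion formula, and separately differentiating that formula once, we get
$$
|f(x)|\le C(1+Q)^r(1+x)^{-r},\qquad |f'(x)|\le C.\tag{13}
$$

Let $\tilde f=f/\{C_0(1+Q)^r\}$. Define $u(x)=\tilde f(x_0-x)/g_0(x)$ for $x\le x_0$, and $u(x)=0$ otherwise. By (A) and (13), $|u|\le1$ for a large enough constant $C_0$.

The functions $(1+x)^{r-1}\tilde f(x)$ are uniformly bounded, are equicontinuous on compact sets, and vanish uniformly at infinity. The Arzelà–Ascoli theorem and (A) give relative compactness of the functions $u$. Moreover,
$$
\mathbb E[Vu(X_0)]=\frac{e^{x_0}G(1)}{C_0(1+Q)^r},
$$
which proves the first bound.

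**Step 3: invisibility.** Write $\log W=X_0+N$. Then $\mathbb E|\mathbb E[u(X_0)\mid W]|=\int|a(x)|\,dx$, where $a$ is the convolution of $ug_0$ with the law of $N$.

For $|y|\le\tau$, the first factor of $G(iy)$ has modulus at most $2^{-M}\le e^{-k\ell}$. For $|y|>\tau$, it has modulus at most one, and (9) gives $|\varphi_1(y)|^d\le e^{-k\ell}$. Fourier inversion yields $\sup|a|\le Ce^{-k\ell}$.

Let $N'$ be an independent copy of $N$. For $R>0$, the truncation inequality for characteristic functions and (9) give
$$
\Pr(|N-N'|>R)\le\frac R2\int_{-2/R}^{2/R}\bigl(1-|\varphi_1(y)|^{2d}\bigr)\,dy\le CdR^{-\gamma}.
$$
So some $b\in\mathbb R$ has $\Pr(|N-b|>R)\le CdR^{-\gamma}$. Split the integral of $|a|$ at $|x-x_0-b|=2R$. Using (13),
$$
\begin{aligned}
\int|a|&\le4R\sup|a|+\int_R^\infty|\tilde f|+\Pr(|N-b|>R)\int_0^\infty|\tilde f|\\
&\le C\bigl(Re^{-k\ell}+R^{-1}+dR^{-\gamma}\bigr).
\end{aligned}
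$$
Take $R=e^{4\ell/\gamma}$. Since $\gamma\le2$ and $d\le e^\ell$, each of the three terms is at most $e^{-2\ell}$. ∎

*Proof of Theorem 4.* Lemma 2 shows that statements 1 and 2 are equivalent. Theorem 2 shows that 1 implies 3, and 3 implies 4 directly. It remains to show that 4 implies 2, and to prove the rate.

For $|u|\le1$, define $h_u=1$ if $\xi<u(X_0)$, and $h_u=-1$ otherwise. By (B), its target mean is $\mathbb E[Vu(X_0)]$. The law of $W$ does not depend on $u$. Hence the total variation distance between the laws of the data under $h_u$ and $h_{u'}$ is at most
$$
\frac S2\,\mathbb E\bigl|\mathbb E[(u-u')(X_0)\mid W]\bigr|.\tag{14}
$$

**Necessity.** Suppose that statement 2 fails. Along a subsequence, $\log S\le\ell:=C_1d^{1/(1+\gamma)}$ and $d\to\infty$. Lemma 4 eventually applies, with $\ell(\ell/d)^{1/\gamma}$ constant.

By compactness, we can pass to sample sizes $S_j$, $j\ge1$, whose functions $u_j$ satisfy
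$$
\sup|u_j-u_\infty|\le2^{-j},\qquad \mathbb E[Vu_j(X_0)]\ge c_0>0,\qquad S_j\,\mathbb E\bigl|\mathbb E[u_j(X_0)\mid W]\bigr|\to0,
$$
for some function with $|u_\infty|\le1$. For a sign sequence $\varepsilon=(\varepsilon_0,\varepsilon_1,\dots)$, put
$$
u^\varepsilon=\tfrac12\Bigl\{\varepsilon_0u_\infty+\sum_{j\ge1}\varepsilon_j(u_j-u_\infty)\Bigr\},\qquad\text{so that }|u^\varepsilon|\le1.
$$
Fix any estimator. Let $\pi_j(\varepsilon)$ be the probability that its error is at least $c_0/2$ at sample size $S_j$ when $h=h_{u^\varepsilon}$.

Changing $(\varepsilon_0,\varepsilon_j)$ from $(-1,-1)$ to $(1,1)$ adds exactly $u_j$ to $u^\varepsilon$. This moves the target mean by at least $c_0$. By (14), it moves the law of the data by $o(1)$ in total variation, uniformly in the other signs. The two corresponding values of $\pi_j$ therefore sum to at least $1-o(1)$.

Under independent uniform signs, $\mathbb E_\varepsilon\pi_j(\varepsilon)\ge1/4-o(1)$. The reverse Fatou lemma gives one sequence $\varepsilon$ with $\limsup_j\pi_j(\varepsilon)\ge1/4$. The estimator is inconsistent for the fixed integrand $h_{u^\varepsilon}$, so statement 4 fails.

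**Rate.** In the stated range, $J_S\to\infty$ and $I(S)\asymp J_S$. Theorem 3 gives $\mathcal E_S\le Ce^{-cJ_S}$.

For the lower bound, take $u$ from Lemma 4 with $\ell=\log S$. The integrands $h_u$ and $h_{-u}$ have target means $\pm\mu_*$, where $\mu_*\ge ce^{-CJ_S}$. By (14), their data laws are within $C/S$ in total variation. Since $|\hat\mu-\mu_*|+|\hat\mu+\mu_*|\ge2\mu_*$, we obtain $\mathcal E_S\ge\mu_*(1-C/S)$. ∎
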